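\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\vb}[1]{\mathbf{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\smax}{smax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{Sharp rates for the upwind scheme of non-dominated sorting with discontinuous and vanishing densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuum limit of non-dominated sorting is the Hamilton--Jacobi equation $U_{x_1}\cdots U_{x_d}=f$. Calder, Esedo\=glu and Hero proved that its upwind discretization converges when $f$ is Lipschitz on a bounded Lipschitz domain and zero outside, and they conjectured the uniform rate $h^{1/d}$. We prove this rate under those assumptions for all $d\geq2$, with no lower bound on $f$. More generally, if $f$ has a concave modulus of continuity $\omega$ in the domain, and the boundary is locally a graph with concave modulus $\varrho$, then the scheme approximates the variational solution with error $O(\omega(\varrho(h))^{1/d})$. In the worst case over the class of data that we treat, no method using only the nodal values of $f$ has a better order. We deduce an error bound for the scheme with a histogram of random samples in place of $f$.
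\end{abstract}

\section{Introduction}

Given $n$ points in $\R^d$, $d\geq 2$, non-dominated sorting removes the points that are minimal for the componentwise order, then the minimal points of what remains, and so on. The resulting layers, called Pareto fronts, are used to rank candidate solutions in multiobjective optimization. The index of the front through a data point $x$ is the length $u_n(x)$ of a longest chain below $x$. For random data this links the sorting to the longest chain problem of Hammersley~\cite{H72} and of Deuschel and Zeitouni~\cite{DZ95}. Calder, Esedo\=glu and Hero~\cite{CEH14} considered independent samples from a density $f$ that is uniformly continuous on a bounded Lipschitz domain in $\R^d_+=(0,\infty)^d$ and zero outside. They showed that $n^{-1/d}u_n$ converges almost surely to a constant multiple of the viscosity solution of
\[
\text{(P)}\ \ \Bigg\{\begin{aligned}
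U_{x_1}\cdots U_{x_d}&=f& &\text{on }\R^d_+,\\
U&=0& &\text{on }\partial\R^d_+.
\end{aligned}
\]

In~\cite{CEH15} the same authors based a fast ranking algorithm on the upwind scheme for (P). Their main theorem says that the numerical solutions $U_h$ converge uniformly to $U$ if $f$ is Lipschitz on a Lipschitz domain $\Omega\subset(0,1)^d$ and zero outside. The proof is by compactness and gives no rate. From experiments with a discontinuous $f$ they conjectured~\cite[Section 4.1]{CEH15} that
\begin{equation}\label{eq:conj}
\|U_h-U\|_{L^\infty}\leq Ch^{1/d},
\end{equation}
and their error analysis of the algorithm is conditional on \eqref{eq:conj}.

The closest later work is by Calder~\cite{C17}. He observed that the exponent in \eqref{eq:conj} cannot be improved for $f=1$ on the unit cube. For $f$ Lipschitz and strictly positive on the whole cube, he proved $O(\sqrt h)$ rates for two schemes for transformed equations, and obtained the one-sided bound $U_h^d-U^d\leq C\sqrt h$ for the original scheme. Thawinrak and Calder~\cite{TC17} studied filtered schemes of higher order. Cook and Calder~\cite{CC22} proved rates for the random limit, again for positive Lipschitz densities. We know of no published two-sided rate for the original scheme, and of no published rate for any scheme for (P) that allows $f$ to vanish or jump inside the cube. Error estimates for equations of eikonal type with discontinuous data are due to Deckelnick and Elliott~\cite{DE04} and to Festa and Falcone~\cite{FF14}. They do not cover (P), whose solutions are in general only $\frac1d$-H\"older continuous and whose right-hand side may vanish.

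We prove \eqref{eq:conj} under the hypotheses of~\cite{CEH15}, as a case of a more general estimate. Suppose that $f$ has a concave modulus of continuity $\omega$ in an open set $\Omega\subset(0,1)^d$ and is zero outside, and that $\partial\Omega$ is locally a graph with concave modulus $\varrho$. Then for small $h$
\begin{equation}\label{eq:intro}
\|U_h-U\|_{L^\infty}\leq C\,\omega(\varrho(h))^{1/d},
\end{equation}
where $U$ is the solution of (P) given by the variational formula of~\cite{CEH14}. For a $C^{0,\alpha}$ density on a $C^{0,\beta}$ domain the rate is $h^{\alpha\beta/d}$. Non-Lipschitz domains lie outside the convergence theorem of~\cite{CEH15}. We prove \eqref{eq:intro} for a somewhat wider class, described by hypothesis (A) below, and show that it has the optimal worst-case order on that class for every pair of moduli.

Several ingredients come from elsewhere. Mollifying a shifted supersolution of a concave equation is Krylov's method~\cite{K00}; see also~\cite{BJ02}. Shifting toward the favorable side of a boundary or a jump goes back to Soner~\cite{S86} and is used in~\cite{DE04}. A single mollification scale does not give \eqref{eq:conj} here, and our main work is to let the scale vary. The rule that selects it in the upper bound resembles Lepski's method in statistics~\cite{L90}, and it uses the threshold function of the entmax map~\cite{PNM19} as a smooth maximum.

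Section~\ref{sec:scheme} recalls the scheme and the variational formula. We prove \eqref{eq:intro} in Section~\ref{sec:conv} (Theorem~\ref{thm:main}) and its optimality in Section~\ref{sec:opt}. Section~\ref{sec:fast} applies it to the ranking algorithm. The Appendix contains the proof of a lemma on the smooth maximum.

\section{Numerical scheme}\label{sec:scheme}

Throughout, $d\geq2$, $|x|=\max_i|x_i|$, $\vb 1=(1,\dots,1)$ and $\Sigma(x)=x_1+\dots+x_d$. We write $x\leqq y$ if $x_i\leq y_i$ for all $i$, and $[x,y]=\{z: x\leqq z\leqq y\}$. A function is \emph{Pareto-monotone} if it is nondecreasing for $\leqq$. Points of $h\Z^d$ are \emph{nodes}, and $\lfloor x\rfloor_h$ is the largest node $\leqq x$. We set
\[
D_i^-u(x)=\frac{u(x)-u(x-he_i)}h,\qquad g^\flat(x)=\inf_{|y-x|\leq h}g(y),\qquad g^\sharp(x)=\sup_{|y-x|\leq h}g(y).
\]
For $p\in[0,\infty)^d$ let $G(p)=(p_1\cdots p_d)^{1/d}$. By the inequality of arithmetic and geometric means,
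\begin{equation}\label{eq:G}
G(p)=\inf_{a\in\R^d_+}\frac{a\cdot p}{d\,G(a)}.
\end{equation}
Hence $G$ is concave, and $G(p+\lambda\vb 1)\geq G(p)+\lambda$ for $\lambda\geq0$.

Let $f\geq0$ be bounded, Borel and zero outside $[0,1]^d$. We call a grid function $f_h$ \emph{admissible} if $f^\flat\leq f_h\leq f^\sharp$ at the nodes in $\R^d_+$ and $f_h=0$ at the other nodes, where $f^\flat=0$ as well. Nodal values, as used in~\cite{CEH15}, and cell averages both give admissible data.\footnote{Replacing $f_h$ by $0$ at any nodes with a coordinate equal to $h$ preserves admissibility. So it does not matter whether the first layer of nodes is counted as boundary.} The numerical solution is the Pareto-monotone grid function with
\[
\text{(S)}\ \ \Bigg\{\begin{aligned}
D_1^-U_h\cdots D_d^-U_h&=f_h& &\text{on }h\Z^d\cap\R^d_+,\\
U_h&=0& &\text{on }h\Z^d\setminus\R^d_+.
\end{aligned}
\]
It is determined node by node, and it satisfies $G(D^-U_h)=f_h^{1/d}$ at all nodes. We extend it by $U_h(x)=U_h(\lfloor x\rfloor_h)$.

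A \emph{curve} is a piecewise $C^1$ map $\gamma:[0,1]\to\R^d$ with $\gamma'\geqq\vb 0$. For a bounded Borel function $g\geq0$ put
\[
J(\gamma)=d\int_0^1g(\gamma)\,G(\gamma')\,ds,\qquad w(y,x)=\sup\{J(\gamma):\gamma\text{ is a curve in }[y,x]\},
\]
with $w(y,x)=0$ if $[y,x]$ is empty. Concatenation gives $w(z,y)+w(y,x)\leq w(z,x)$ for $z\leqq y\leqq x$. Taking $g=f^{1/d}$, we define
\begin{equation}\label{eq:U}
U(x)=\sup\{J(\gamma):\gamma(1)\leqq x\}=w(\vb 0,x).
\end{equation}
By \cite[Theorem 2]{CEH14}, $U$ is a Pareto-monotone viscosity solution of (P) that does not depend on $x_i$ for $x_i\geq1$.\footnote{In~\cite{CEH14} the factor $d$ is omitted, and curves are $C^1$ with $\gamma'\neq\vb 0$. The class of curves does not affect the supremum: keep finitely many closed subintervals of $\{\gamma'\in\R^d_+\}$ that carry almost all of $J(\gamma)$, and join the corresponding pieces by increasing $C^1$ arcs.} By \cite[Theorem 5]{CEH14}, it is the only such solution if $f$ is uniformly continuous on a Lipschitz domain and zero outside. These two facts only serve to identify $U$. Our proofs use \eqref{eq:U} directly.

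\section{Convergence rate of the numerical scheme}\label{sec:conv}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized so that $\omega(s)\geq s$ for $s\leq1$. A modulus is subadditive, and $\omega(ts)\leq t\omega(s)$ for $t\geq1$. Our hypothesis involves two moduli $\omega,\varrho$ and two constants $\Phi>0$ and $r\in(0,1]$.

\begin{itemize}
\item[(A)] The function $f$ vanishes outside $[0,1]^d$ and factors as $f=\phi\,b^d$, where $\phi:\R^d\to[0,\Phi]$ and $b:\R^d\to[0,1]$ are Borel, and the following hold.
\begin{itemize}
\item[(A1)] $|\phi(x)-\phi(y)|\leq\omega(|x-y|)$ for all $x,y$.
\item[(A2)] For each $z\in\R^d$ there is a vector $\nu$ with $|\nu|\leq1$ such that
\[
b(x+s\nu+y)\geq b(x)-\omega(s)\quad\text{if }|x-z|\leq r\text{ and }\varrho(|y|)\leq s\leq r.
\]
\end{itemize}
\end{itemize}

Condition (A2) is a one-sided continuity condition of the kind used in~\cite{DE04}. The main example is the following. Let $\Omega\subset(0,1)^d$ be open, and suppose that near each boundary point it is, after a rotation, the strict epigraph of a function with modulus $\varrho_0$. Let $f$ have modulus $\omega$ on $\Omega$ and vanish outside $\overline\Omega$. On $\partial\Omega$ we allow any Borel values between $0$ and the limit of $f$ from inside. Take for $\phi$ the McShane extension of $f|_\Omega$, truncated to $[0,\sup f]$. Then $f=\phi b^d$ with $\chi_\Omega\leq b\leq\chi_{\overline\Omega}$.

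Put $\varrho=3\sqrt d\,\varrho_0$, and let $\nu$ be the vertical direction of a chart. If $s>0$ is small and $\varrho(|y|)\leq s$, then the shift by $s\nu+y$ increases the height above the graph by at least $s-2\sqrt d\,\varrho_0(|y|)>0$. Within the chart it therefore maps $\overline\Omega$ into $\Omega$. By compactness of $\partial\Omega$, (A2) holds for some $r>0$.

In particular, (A) holds with linear $\omega$ and $\varrho$ under the hypothesis of~\cite{CEH15}:
\begin{itemize}
\item[(H)] $f$ is Lipschitz on an open set $\Omega\subset(0,1)^d$ with Lipschitz boundary, and $f=0$ outside $\overline\Omega$.
\end{itemize}
The values on $\partial\Omega$ are left implicit in~\cite{CEH15} and are zero in~\cite{CEH14}. We read (H) with the convention above. It does not affect the semicontinuous envelopes of $f$, so under (H) the function $U$ is the viscosity solution considered in~\cite{CEH15}.

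Let us outline the proof. Averaging a supersolution over $t$ grid cells lets us pass between (P) and (S), in either direction, with a relative error $O(t^{-2})$ (Lemma~\ref{lem:avg}). But even under (H) it can change values by $(th)^{1/d}$, and balancing the two errors gives only $h^{2/(2d+1)}$. We therefore take $t$ small where the gradient is large. For the lower bound on $U_h$ we choose $t$ along a curve, and for the upper bound we choose it point by point. Both bounds are proved on a cube where $\phi$ is comparable to a constant and one direction $\nu$ can be used. The error on such a cube is proportional to its side length, so the errors can be summed along a monotone chain of cubes.

\subsection{Analysis of the numerical scheme}\label{sec:analysis}

In Sections~\ref{sec:analysis} and~\ref{sec:local} all constants depend only on $d$. The first two lemmas are versions of the comparison principle in~\cite{CEH15} and the H\"older estimate in~\cite{CEH14}.

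\begin{lemma}[Comparison principle]\label{lem:comp}
Let $u,v$ be Pareto-monotone on the nodes of a box $[\vb 0,z]$, with $G(D^-u)\leq G(D^-v)$ at those that lie in $\R^d_+$. Then $u-v$ attains its maximum at a node with a zero coordinate.
\end{lemma}
\begin{proof}
Take a maximum point that is minimal for $\leqq$. If it were in $\R^d_+$, we would have $D_i^-u>D_i^-v\geq0$ there for all $i$, and so $G(D^-u)>G(D^-v)$.
\end{proof}

\begin{lemma}\label{lem:holder}
If $0\leq g\leq1$ and $g=0$ outside $[-1,2]^d$, then $0\leq w\leq3d$ and
\[
|w(y,x)-w(y',x')|\leq C(|x-x'|+|y-y'|)^{1/d}.
\]
\end{lemma}
\begin{proof}
A curve visits a box during an interval of times. By H\"older's inequality, a box with sides $a_1,\dots,a_d$ contributes at most $dG(a)$ to $J$. This gives $w\leq3d$. The part of $[y,x]\setminus[y',x']$ in $[-1,2]^d$ is covered by $2d$ boxes, each having one side at most $|x-x'|+|y-y'|$ and the others at most $3$. This bounds $w(y,x)-w(y',x')$, and the reverse bound is symmetric.
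\end{proof}

The next lemma shows that a small linear term repairs a relative error in the equation wherever the gradient is large.

\begin{lemma}\label{lem:absorb}
Let $p\in[0,\infty)^d$, $a\in[0,1]$ and $\theta,\lambda\geq0$. If
\[
(1+\theta)G(p)^d\geq a^d\quad\text{and}\quad\lambda|p|^{1/(d-1)}\geq\theta,
\]
then $G(p+\lambda\vb 1)\geq a$.
\end{lemma}
\begin{proof}
We may assume $0<G(p)<1$. The smallest coordinate $p_j$ then satisfies $p_j^{d-1}|p|\leq1$, so $\lambda/p_j\geq\theta$. Hence $G(p+\lambda\vb 1)^d\geq(1+\lambda/p_j)G(p)^d\geq a^d$.
\end{proof}

A minimum of supersolutions of (S) is a supersolution, but a maximum need not be. As a substitute, for $\tau>0$ let $\smax_\tau(\alpha,\beta)$ be the unique number $M$ with
\begin{equation}\label{eq:smax}
(\tau+\alpha-M)_+^3+(\tau+\beta-M)_+^3=\tau^3.
\end{equation}
We have $\max(\alpha,\beta)\leq M\leq\max(\alpha,\beta)+\tau$. Like the minimum, $\smax_\tau$ is nondecreasing in each argument and commutes with the addition of constants. So when either operation is applied to two functions, each difference quotient of the result lies between those of the two functions. We call an argument \emph{active} if it exceeds $M-\tau$.

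\begin{lemma}\label{lem:smax}
There is a constant $C_*$ with the following property. Let $M=\smax_\tau(u^1,u^2)$, and let $x$ be a point where all $D_i^-u^j$ are positive. Suppose that
\[
\theta:=C_*\left(\frac{h|D^-M(x)|}{\tau}\right)^2\leq1,
\]
and that $G(D^-u^j(x))\geq a\geq0$ for each $u^j$ that is active at $x$. Then $(1+\theta)G(D^-M(x))^d\geq a^d$.
\end{lemma}

The proof is in the Appendix. It matters for $d=2$ that the loss $\theta$ is quadratic in the increments.

We now describe the normalized problem on $Q=[0,1]^d$. It has a second length $\sigma$, which will come from $\varrho(h)$.
\begin{itemize}
\item[(Loc)] We have $0<h\leq\sigma\leq1$, $1/h\in\N$ and $|\nu|\leq1$. The Borel function $g:\R^d\to[0,1]$ vanishes outside $[-1,2]^d$, and
\begin{equation}\label{eq:cone}
g(x+t(\sigma\nu+hy))\geq g(x)-t\sigma
\end{equation}
for all $x\in[-\frac12,\frac32]^d$, $|y|\leq1$ and $1\leq t\leq1/(4\sigma)$.
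\end{itemize}
Fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ that is positive on $[-\frac12,\frac12]^d$ and has $\int\chi^d=1$. Define the probability densities $\psi_1(y)=8^d\chi(8y)^d$ and $\psi_2(y)=2^d\chi(2y)^d$, and the averages
\[
T^j_tW(x)=\int W(x+t(\sigma\nu+hy))\,\psi_j(y)\,dy,\qquad j=1,2,\quad t>0.
\]
They are smooth in $(x,t)$. If $W$ is locally Lipschitz and Pareto-monotone, differentiation under the integral gives
\begin{equation}\label{eq:dt}
|\partial_tT^j_tW|\leq2\sigma\sum_{i=1}^d\partial_iT^j_tW.
\end{equation}

\begin{lemma}[Averaging]\label{lem:avg}
There are constants $C_0$ and $t_0\geq10$, with $C_0t_0^{-2}\leq\frac12$, such that the following holds under (Loc). Let $P:\R^d\to[0,\infty)^d$ be locally bounded and Borel, with $G(P(z))\geq\inf_{|z'-z|\leq2h}g(z')$ for all $z$. Let $\pi_1,\dots,\pi_d$ be probability measures on $[-h,h]^d$. For $x\in Q$, $j\in\{1,2\}$ and $t_0\leq t\leq1/(4\sigma)$, put $p_i=\int T^j_tP_i(x+\xi)\,d\pi_i(\xi)$. Then
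\[
G(p)\geq(1-C_0t^{-2})\,(g^\sharp(x)-t\sigma)_+.
\]
\end{lemma}
\begin{proof}
Write $z(y)=x+t(\sigma\nu+hy)$, and let $|y|\leq\frac12+\frac1t$. If $|z'-z(y)|\leq2h$ and $|x'-x|\leq h$, then $z'=x'+t(\sigma\nu+hy')$ with $|y'|\leq\frac12+\frac4t\leq1$. Also $x'\in[-\frac12,\frac32]^d$, since $h\leq\sigma\leq\frac1{40}$. So \eqref{eq:cone} gives $G(P(z(y)))\geq(g^\sharp(x)-t\sigma)_+$.

Fix $\xi^1,\dots,\xi^d\in[-h,h]^d$ and put $\zeta^i=\xi^i/(th)$, so that $|\zeta^i|\leq1/t$. Then
\[
T^j_tP_i(x+\xi^i)=\int P_i(z(y))\,\psi_j(y-\zeta^i)\,dy,
\]
and the integrand vanishes for $|y|>\frac12+\frac1t$. By H\"older's inequality,
\begin{equation}\label{eq:hell}
\prod_{i=1}^d\big(T^j_tP_i(x+\xi^i)\big)^{1/d}\geq(g^\sharp(x)-t\sigma)_+\,I(\zeta),\qquad I(\zeta)=\int\prod_{i=1}^d\psi_j(y-\zeta^i)^{1/d}\,dy.
\end{equation}
As $\psi_j^{1/d}\in C_c^\infty$, the function $I$ has bounded second derivatives. H\"older's inequality also gives $I\leq1=I(0)$. Hence $DI(0)=0$ and $I(\zeta)\geq1-C_0t^{-2}$. Now integrate \eqref{eq:hell} against $\pi_1\otimes\dots\otimes\pi_d$. By Jensen's inequality the integral of the left side is at most $G(p)$. Finally take $t_0=\max(10,\sqrt{2C_0})$.
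\end{proof}

\subsection{Local error estimates}\label{sec:local}

We begin with the lower bound. The averaging scale at a point of a curve is set by how far the curve advances, in all coordinates at once, before and after that point.

\begin{proposition}\label{prop:lower}
Assume (Loc). Let $u$ be a Pareto-monotone function on $h\Z^d$ with $G(D^-u)\geq g^\flat$. Then for all nodes $y\leqq x$ in $Q$,
\[
w(y,x)\leq u(x)-u(y)+C\sigma^{1/d}.
\]
\end{proposition}
\begin{proof}
Extend $u$ by $u(z)=u(\lfloor z\rfloor_h)$, and let $W(z)$ be its mean over $[z-h\vb 1,z]$. Then $W$ is locally Lipschitz and Pareto-monotone. With $P=D^-u$ we have $\partial_iW(z)=\int P_i(z+\xi)\,d\pi_i(\xi)$ almost everywhere, where $\pi_i$ is uniform on $\{\xi\in[-h,0]^d:\xi_i=0\}$. By Lemma~\ref{lem:avg}, the function $V(z,t)=T^1_tW(z)$ satisfies
\begin{equation}\label{eq:V}
G(D_zV(z,t))\geq g(z)-t\sigma-C_0t^{-2}\quad\text{for }z\in Q,\ t_0\leq t\leq1/(4\sigma).
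\end{equation}

Let $\gamma$ be a curve in $[y,x]$. Define
\[
q(s)=\int_0^s\min_i\gamma_i',\qquad m(s)=\min\{q(s),\,q(1)-q(s)\}.
\]
Then $m\leq1$ and $y+m\vb 1\leqq\gamma\leqq x-m\vb 1$. We have $G(\gamma')\leq(q')^{1/d}\Sigma(\gamma')^{1-1/d}$, $\int_0^1\Sigma(\gamma')\leq d$ and $\int_{\{m\leq\lambda\}}q'\leq2\lambda$. So by H\"older's inequality,
\begin{equation}\label{eq:clock}
\int_{\{m\leq\lambda\}}G(\gamma')\,ds\leq C\lambda^{1/d}\quad\text{for all }\lambda>0.
\end{equation}
The set $S=\{m\geq t_0^3\sigma\}$ is a closed interval, and by \eqref{eq:clock} its complement contributes at most $C\sigma^{1/d}$ to $J(\gamma)$. Since $u(x)\geq u(y)$, we may assume that $S$ is not empty.

On $S$ set $t(s)=(m(s)/\sigma)^{1/3}$. This function is Lipschitz, with $t\geq t_0$ and $t\sigma=mt^{-2}\leq t^{-2}\leq\frac14$. Moreover $2\sigma|t'|\leq t^{-2}q'\leq t^{-2}\gamma_i'$ almost everywhere, for every $i$. By \eqref{eq:dt}, \eqref{eq:G} and \eqref{eq:V},
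\begin{align*}
\frac{d}{ds}V(\gamma,t)&\geq\sum_{i=1}^d(\gamma_i'-2\sigma|t'|)\,\partial_iV\geq(1-t^{-2})\,\gamma'\cdot D_zV\\
&\geq(1-t^{-2})\,d\,G(\gamma')\,G(D_zV)\geq d\,G(\gamma')\big(g(\gamma)-Ct^{-2}\big).
\end{align*}
To bound the error term, split $S$ according to $2^l\sigma\leq m<2^{l+1}\sigma$ and use \eqref{eq:clock}. Since $\frac1d<\frac23$,
\[
\int_St^{-2}G(\gamma')\,ds\leq C\sum_{l\geq0}2^{-2l/3}(2^l\sigma)^{1/d}\leq C\sigma^{1/d}.
\]
At both endpoints of $S$ we have $m=t_0^3\sigma$ and $t=t_0$. There $V(\gamma,t)$ is an average of values of $u$ at points within distance $(2t_0+1)\sigma\leq m$ of $\gamma$. These points lie in $[y,x]$, so $u(y)\leq V\leq u(x)$ at both endpoints. Integrating over $S$ gives $J(\gamma)\leq u(x)-u(y)+C\sigma^{1/d}$.
\end{proof}

For the upper bound there is no single curve to follow. We instead assemble a supersolution of the scheme from averages at all dyadic scales. A fine scale is used only where it disagrees with the next coarser one. At such points the gradient is large, and Lemma~\ref{lem:absorb} repairs the error.

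\begin{proposition}\label{prop:upper}
Assume (Loc), and let $\Gamma$ be the set of nodes of $Q$ with a zero coordinate. Let $u$ be Pareto-monotone on the nodes of $Q$, with $G(D^-u)\leq g^\sharp$ at those not in $\Gamma$. Then
\[
u(\vb 1)\leq\max_{y\in\Gamma}\big(u(y)+w(y,\vb 1)\big)+C\sigma^{1/d}.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:comp} with $v=\Sigma$ gives $u(\vb 1)\leq\max_\Gamma u+d$, so we may assume $\sigma\leq t_0^{-3}$. Put
\[
\eps=\sigma^{1/d},\qquad t_k=2^kt_0,\qquad\eps_k=\eps\,t_k^{-1/6},
\]
and let $K\geq0$ be the largest integer with $t_K\leq\sigma^{-1/3}$. Then $2t_K\leq1/(4\sigma)$. Define
\[
a(x)=(1-C_0t_K^{-2})\,(g^\sharp(x)-2t_K\sigma)_+.
\]
We have $0\leq a\leq1$ and $a\geq g^\sharp-C\sigma^{2/3}$.

\emph{Step 1. A H\"older continuous supersolution of the PDE.} Let
\[
W_0(y)=\sup_{z\leqq y}\big(w(z,y)-w(z,\vb 1)\big).
\]
Then $W_0(\vb 1)=0$ and $W_0(y)\geq-w(y,\vb 1)$. For $y\leqq y'$, superadditivity of $w$ gives $W_0(y')\geq W_0(y)+w(y,y')$. For arbitrary $y,y'$, replacing $z$ by $z+y'-y$ and using Lemma~\ref{lem:holder} gives $|W_0(y)-W_0(y')|\leq C|y-y'|^{1/d}$.

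Let $W=W_0*\eta$, where $\eta$ is a smooth probability density supported in $[-h,h]^d$. The function $W$ is smooth and Pareto-monotone, it obeys the same H\"older bound, and $|W-W_0|\leq C\eps$. Bounding $w$ from below along straight segments, we find for $v\in\R^d_+$ and $s>0$ that
\[
W(y+sv)-W(y)\geq d\,G(v)\int_0^s(g*\eta)(y+s'v)\,ds'.
\]
Dividing by $s$, letting $s\to0$ and using \eqref{eq:G}, we obtain $G(DW)\geq g*\eta\geq g^\flat$.

\emph{Step 2. One function for each scale.} For $0\leq k\leq K$ define
\[
V_k=T^1_{t_k}W,\qquad\widehat V_k=\frac1{t_k}\int_{t_k}^{2t_k}T^2_tW\,dt,\qquad B_k=(1-t_k^{-2/3})V_k+t_k^{-2/3}\widehat V_k.
\]
Apply Lemma~\ref{lem:avg} with $P=DW$ and with $\pi_i$ uniform on the segment from $-he_i$ to $\vb 0$, so that $p=D^-T^j_tW(x)$. By concavity of $G$,
\[
G(D^-B_k)\geq(1-C_0t_k^{-2})(g^\sharp-2t_K\sigma)_+\quad\text{on }Q.
\]
Consequently, for some $C_1\geq1$,
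\begin{equation}\label{eq:Bk}
G(D^-B_K)\geq a\quad\text{and}\quad(1+C_1t_k^{-2})\,G(D^-B_k)^d\geq a^d\quad\text{on }Q.
\end{equation}
The kernel of $T^j_t$ has width of order $th$ and is supported within distance $2t\sigma$ of the origin. So for $t\geq1$ the H\"older bound on $W$ gives
\begin{equation}\label{eq:Tbounds}
|T^j_tW-W|\leq C(t\sigma)^{1/d}\leq C\eps t^{1/2},\qquad h|DT^j_tW|\leq Ch(th)^{1/d-1}\leq C\eps t^{-1/2}.
\end{equation}
In particular $|B_k-V_k|\leq C\eps_k$.

We have $\psi_1(y)\leq C\psi_2(y+y')$ whenever $|y'|\leq\frac18$. Since $\partial_iW\geq0$, it follows for $t\geq t_0$ and $0\leq s\leq h$ that $\partial_iT^1_tW(x)\leq C\,\partial_iT^2_tW(x-se_i)$. Averaging in $s$ gives $\partial_iT^1_tW\leq CD_i^-T^2_tW$. By \eqref{eq:dt}, for $k<K$,
\[
|V_{k+1}-V_k|\leq C\sigma t_k|D^-\widehat V_k|\leq C\sigma t_k^{5/3}|D^-B_k|.
\]
Hence
\[
|B_{k+1}-B_k|\leq C_2\big(\eps_k+\sigma t_k^{5/3}|D^-B_k|\big).
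\]
At a point where $|B_{k+1}-B_k|\geq2C_2\eps_k$ we therefore have $|D^-B_k|\geq\eps^{1-d}t_k^{-11/6}$, and so
\begin{equation}\label{eq:steep}
\eps_k|D^-B_k|^{1/(d-1)}\geq t_k^{-2}.
\end{equation}

Set $L_k=B_k+C_1\eps_k\Sigma$ and $C_3=2C_2+dC_1$. These functions have the following properties on $Q$.
\begin{itemize}
\item[(i)] $G(D^-L_K)\geq a$. For $k<K$, $G(D^-L_k)\geq a$ wherever $|L_{k+1}-L_k|\geq C_3\eps_k$.
\item[(ii)] $0<hD_i^-L_k\leq C\eps t_k^{-1/2}$ for all $i$.
\item[(iii)] $|L_0-W_0|\leq C\eps$.
\end{itemize}
Property (i) follows from \eqref{eq:Bk}, \eqref{eq:steep} and Lemma~\ref{lem:absorb} with $\theta=C_1t_k^{-2}$ and $\lambda=C_1\eps_k$. Properties (ii) and (iii) follow from \eqref{eq:Tbounds}, together with $h\eps_k\leq\eps t_k^{-1/2}$, which holds because $ht_k\leq1$.

\emph{Step 3. Combining the scales.} Let $\Theta,R>0$ be constants to be fixed shortly. Set $F_K=L_K$, and for $k=K-1,\dots,0$ define
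\[
M_k=\smax_{\Theta\eps_k}(F_{k+1},\,L_k-R\eps_k),\qquad F_k=\min\{M_k+\eps_k\Sigma,\ L_k+R\eps_k\}.
\]
By construction
\begin{equation}\label{eq:FL}
|F_k-L_k|\leq R\eps_k\quad\text{on }Q.
\end{equation}
By (ii) and the remark following \eqref{eq:smax}, all $D_i^-M_k$ and $D_i^-F_k$ are positive on $Q$, and there
\begin{equation}\label{eq:DM}
h|D^-M_k|\leq\max_{l\geq k}h|D^-L_l|+h\sum_{l>k}\eps_l\leq C_4\eps t_k^{-1/2},
\end{equation}
with $C_4\geq1$ independent of $\Theta$ and $R$. We now fix $\Theta=C_4\sqrt{C_*}$ and $R=(C_3+\Theta+d)/(1-2^{-1/6})$, so that
\begin{equation}\label{eq:R}
R(\eps_k-\eps_{k+1})=(C_3+\Theta+d)\eps_k.
\end{equation}

We claim that $G(D^-F_k)\geq a$ on $Q$ for every $k$. For $k=K$ this is (i). Assume it for $k+1$ and fix $x\in Q$. All functions below are evaluated at $x$.

If $L_k-R\eps_k$ is active in $M_k$, then by \eqref{eq:FL}
\[
L_k-R\eps_k>F_{k+1}-\Theta\eps_k\geq L_{k+1}-R\eps_{k+1}-\Theta\eps_k.
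\]
In that case $L_k-L_{k+1}\geq C_3\eps_k$ by \eqref{eq:R}, and (i) gives $G(D^-L_k)\geq a$. Thus every active argument of $M_k$ satisfies the hypothesis of Lemma~\ref{lem:smax}. Put $\xi=h|D^-M_k|/(C_4\eps)$, so that $\xi\leq t_k^{-1/2}$ by \eqref{eq:DM}. The number $\theta$ in Lemma~\ref{lem:smax} is
\[
\theta=\xi^2t_k^{1/3}\leq\xi\,t_k^{-1/6}\leq1.
\]
Since $h\leq\eps^d$, we have $|D^-M_k|\geq\xi\eps^{1-d}$, and therefore
\[
\eps_k|D^-M_k|^{1/(d-1)}\geq\xi^{1/(d-1)}t_k^{-1/6}\geq\theta.
\]
Lemmas~\ref{lem:smax} and~\ref{lem:absorb} now give $G(D^-M_k+\eps_k\vb 1)\geq a$.

If $F_k=M_k+\eps_k\Sigma$ at $x$, then $D^-F_k\geqq D^-M_k+\eps_k\vb 1$ and the claim follows. Otherwise $D^-F_k\geqq D^-L_k$, and
\[
L_k+R\eps_k<M_k+d\eps_k\leq\max\{F_{k+1},\,L_k-R\eps_k\}+(\Theta+d)\eps_k.
\]
As $R\geq\Theta+d$, the maximum must be $F_{k+1}$. Then \eqref{eq:FL} and \eqref{eq:R} give $L_{k+1}-L_k\geq C_3\eps_k$, and the claim follows from (i).

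\emph{Step 4. Comparison.} For a suitable $C$, the function $F=F_0+C\sigma^{2/3}\Sigma$ satisfies $G(D^-F)\geq g^\sharp$ on $Q$. By (iii), \eqref{eq:FL} and $\sigma^{2/3}\leq\eps$, we have $|F-W_0|\leq C\eps$ on $Q$. Lemma~\ref{lem:comp} gives
\[
u(\vb 1)\leq F(\vb 1)+\max_\Gamma(u-F)\leq W_0(\vb 1)+\max_\Gamma(u-W_0)+C\eps.
\]
Since $W_0(\vb 1)=0$ and $-W_0(y)\leq w(y,\vb 1)$, the proposition follows.
\end{proof}

\subsection{Rate of convergence}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$, let $f$ satisfy (A), and let $U$ be given by \eqref{eq:U}. Let $h>0$ satisfy $\varrho(h)\leq\frac12$, and let $U_h$ solve (S) with admissible data $f_h$. Then
\[
\sup_{\R^d}|U_h-U|\leq C\,\omega(\varrho(h))^{1/d},
\]
where $C$ depends only on $d$, $r$ and $\Phi$. In particular, if $f$ satisfies (H), then $\sup|U_h-U|\leq C_fh^{1/d}$ for all small $h$, with $C_f$ independent of $h$.
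\end{theorem}
\begin{proof}
Since $\varrho(h)\leq\frac12$, we have $h\leq\varrho(h)$. Choose a multiple $\sigma$ of $h$ with $\varrho(h)\leq\sigma\leq2\varrho(h)\leq1$, and put
\[
\delta=\omega(\sigma),\qquad c=\frac r{10(1+\Phi)},\qquad E=U_h-U.
\]
Note that $\sigma\leq\delta\leq2\omega(\varrho(h))$. We must show that $|E|\leq C\delta^{1/d}$.

\emph{Step 1. Rescaling.} Fix a node $x$ and set
\[
n=1+\lfloor c\,\phi(x)/\delta\rfloor,\qquad\ell=n\sigma,\qquad\Lambda=(2+c^{-1})\,n\delta.
\]
We always have $\phi(x)\leq n\delta/c$. If $n\geq2$, then also $\ell\leq n\delta\leq2c\,\phi(x)\leq r/5$. In particular $\ell\leq1$ in all cases. On the cube $x+\ell[-2,1]^d$ we have $|\phi-\phi(x)|\leq\omega(2n\sigma)\leq2n\delta$. So $\phi\leq\Lambda$ on this cube. If $n\geq2$, then also $\phi\geq(\frac1{2c}-2)n\delta\geq\Lambda/4$ there, because $c\leq\frac1{10}$.

Let $X(y)=x+\ell(y-\vb 1)$, and define
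\[
\tilde g=\Lambda^{-1/d}\,(f^{1/d}\circ X)\,\chi_{[-1,2]^d},\qquad\tilde u=\frac{U_h\circ X}{\ell\Lambda^{1/d}},\qquad\tilde h=\frac h\ell,\qquad\tilde\sigma=\frac1n.
\]
We claim that $\tilde g,\tilde h,\tilde\sigma$ satisfy (Loc), with the vector $\nu$ that (A2) assigns to $z=x$. Only \eqref{eq:cone} needs proof, and it is void unless $n\geq4$. In the original variables it concerns a shift by $t(\sigma\nu+hy)$, starting within distance $\frac32\ell\leq r$ of $x$. The shift starts and ends in $x+\ell[-2,1]^d$. Since $\varrho(th|y|)\leq t\varrho(h)\leq t\sigma\leq r$, condition (A2) shows that $b$ decreases by at most
\[
\omega(t\sigma)\leq t\delta\leq2c\Phi t/n.
\]
By (A1), $\phi/\Lambda$ changes by at most $2t\delta/\Lambda\leq2ct/n$, and the $d$th root is $2$-Lipschitz on $[\frac14,1]$. Hence $\tilde g$ decreases by at most $(4+2\Phi)ct/n\leq t\tilde\sigma$. This proves the claim.

By admissibility of $f_h$, the function $\tilde u$ satisfies the hypotheses of Propositions~\ref{prop:lower} and~\ref{prop:upper} on the grid $\tilde h\Z^d$. Between points of $Q$, the function $w$ scales by the same factor $\ell\Lambda^{1/d}$ as $U_h$. In the original variables, the error term of both propositions is therefore
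\[
C\ell\Lambda^{1/d}n^{-1/d}\leq C\ell\delta^{1/d}.
\]

\emph{Step 2. The error across one cube.} From now on $w$ and $J$ refer to $g=f^{1/d}$. Let $\Gamma_x$ be the set of nodes $y\leqq x$ with $|x-y|=\ell$. We show that
\begin{equation}\label{eq:step}
|E(x)|\leq\max_{y\in\Gamma_x}|E(y)|+C\ell\delta^{1/d}.
\end{equation}
By Proposition~\ref{prop:upper}, some $y\in\Gamma_x$ satisfies $U_h(x)\leq U_h(y)+w(y,x)+C\ell\delta^{1/d}$. Since $w(y,x)\leq U(x)-U(y)$, we get $E(x)\leq E(y)+C\ell\delta^{1/d}$.

For the other direction take a curve with $\gamma(1)\leqq x$ and $J(\gamma)\geq U(x)-\ell\delta^{1/d}$. After extending it by segments at both ends, we may assume that it passes through a point $y'$ with $|x-y'|=\ell$. Then
\[
U(x)\leq U(y')+w(y',x)+\ell\delta^{1/d}.
\]
Round each coordinate of $y'$ up to $h\Z$. As $\ell\in h\Z$, this gives a node $y\in\Gamma_x$, and $U(y')\leq U(y)$. Lemma~\ref{lem:holder}, applied to $\tilde g$, and Proposition~\ref{prop:lower} give
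\[
w(y',x)\leq w(y,x)+C\ell\delta^{1/d}\leq U_h(x)-U_h(y)+C\ell\delta^{1/d}.
\]
Hence $-E(x)\leq-E(y)+C\ell\delta^{1/d}$, and \eqref{eq:step} is proved.

\emph{Step 3. Summation.} Start from a node in $(0,2]^d$ and apply \eqref{eq:step} repeatedly, moving each time to a maximizing node. Each step decreases $\Sigma$ by at least its length $\ell\geq h$. So we reach a node outside $\R^d_+$, where $E=0$. All steps but the last stay in $(0,2]^d$, so the lengths sum to at most $2d+1$. Thus $|E|\leq C\delta^{1/d}$ at the nodes of $(0,2]^d$.

If $x$ is a node with $x_i>1+h$, then $f_h(x)=0$, and so $U_h(x)=\max_jU_h(x-he_j)$. Induction on $\Sigma(x)$, starting from the nodes outside $\R^d_+$, gives
\begin{equation}\label{eq:flat}
U_h(x)=U_h(x-he_i)\quad\text{if }x_i>1+h.
\end{equation}
The same identity holds for $U$, so the bound on $E$ holds at every node. Finally, Lemma~\ref{lem:holder} gives $|U(x)-U(\lfloor x\rfloor_h)|\leq Ch^{1/d}\leq C\delta^{1/d}$ for all $x\in\R^d$.
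\end{proof}

\section{Optimality of the rate}\label{sec:opt}

Under (H), the example $f=\chi_{[0,1]^d}$ of \cite[Section 1.1]{C17} shows that the order $h^{1/d}$ is sharp for (S). We show that the order in Theorem~\ref{thm:main} is sharp for all moduli, and that the obstruction is not particular to (S). The argument is the standard one of hiding a function from the evaluation points; see~\cite{N88}.

\begin{theorem}\label{thm:opt}
Let $\omega$ and $\varrho$ be moduli. There is $c>0$, depending only on $d$, such that the following hold.
\begin{itemize}
\item[(a)] Let $h>0$ with $\varrho(h)\leq\frac12$. There is an $f$ satisfying (A), with moduli $\omega$ and $3\varrho$, $r=1$ and $\Phi=\omega(1)$, such that $f=0$ on $h\Z^d$ and $U(\vb 1)\geq c\,\omega(\varrho(h))^{1/d}$.
\item[(b)] Let $Z\subset\R^d$ have at most $N$ points, $N\geq1$. There is an $f$ satisfying (A), with modulus $\omega$, $b\equiv1$ and $\Phi=\omega(1)$, such that $f=0$ on $Z$ and $U(\vb 1)\geq c\,\omega(N^{-1/d})^{1/d}$.
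\end{itemize}
\end{theorem}
\begin{proof}
Let $O=\R^d\setminus[0,1]^d$.

(a) Take
\[
\phi(x)=\omega\big(\min\{\tfrac12(x_2-x_1)_+,\ \dist(x,O)\}\big),
\]
and let $b$ be the indicator function of
\[
\big\{x:\ x_1-x_2+\varrho(\dist(x_2,h\Z))>0\big\}.
\]
Condition (A1) follows from subadditivity of $\omega$. If $3\varrho(|y|)\leq s\leq1$, the shift by $se_1+y$ increases the expression defining $b$ by at least $s-2|y|-\varrho(|y|)\geq0$. So (A2) holds with $\nu=e_1$. At a node, $b=1$ forces $x_1>x_2$ and hence $\phi=0$. Thus $f=\phi b^d$ vanishes on $h\Z^d$.

Consider the segment $s\vb 1-\frac15\varrho(h)e_1$, $\frac14\leq s\leq\frac34$. On it $\phi=\omega(\varrho(h)/10)\geq\omega(\varrho(h))/10$. Since $\varrho(h/4)\geq\varrho(h)/4$, we have $b=1$ whenever $\dist(s,h\Z)\geq h/4$. These $s$ have measure at least $\frac h2\lfloor\frac1{2h}\rfloor\geq\frac18$. Therefore $U(\vb 1)\geq\frac d8\big(\omega(\varrho(h))/10\big)^{1/d}$.

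(b) Take $f(x)=\omega(\dist(x,Z\cup O))$, and let $\lambda=N^{-1/d}/8$. The points of $[\frac14,\frac34]^d$ at distance at least $\lambda$ from $Z$ have volume at least $2^{-d}-4^{-d}$, and $f\geq\omega(\lambda)\geq\omega(N^{-1/d})/8$ at each of them. For every $y\in\{0\}\times[-1,1]^{d-1}$ we have $U(\vb 1)\geq d\int_\R f^{1/d}(y+s\vb 1)\,ds$. Integration in $y$ gives $2^{d-1}U(\vb 1)\geq d\int f^{1/d}$, and the bound follows.
\end{proof}

A method that reads only nodal values cannot distinguish the function in (a) from $0$. Its error on one of the two is therefore at least $\frac c2\,\omega(\varrho(h))^{1/d}$. For (b), take any deterministic method that evaluates $f$ at $N$ points, possibly chosen adaptively, and let $Z$ be the points it chooses for $f=0$. Its worst-case error is at least $\frac c2\,\omega(N^{-1/d})^{1/d}$. So for linear $\varrho$, and in particular under (H), the scheme (S) has the optimal order among all deterministic methods that use $O(h^{-d})$ values of $f$. For $d\geq3$ it also follows that no such method approximates $U$ to order $\sqrt h$ uniformly over nonnegative $f$ with a given Lipschitz bound.

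\section{Fast approximate non-dominated sorting}\label{sec:fast}

The ranking algorithm of~\cite{CEH15} takes independent samples $Y_1,\dots,Y_k$ with density $f$, forms the histogram
\[
\widehat f_h(x)=\frac{\#\{j:Y_j\in[x,x+h\vb 1]\}}{kh^d},\qquad x\in h\Z^d\cap\R^d_+,
\]
and ranks points by the solution $\widehat U_h$ of (S) with data $\widehat f_h$. For globally Lipschitz $f$, and assuming \eqref{eq:conj}, an error of order $k^{-1/(2d(d+1))}$ is derived in \cite[Section 5.1]{CEH15}. Theorem~\ref{thm:main} removes the assumption and allows jumps. Estimating the $d$th root of the histogram directly also doubles the exponent, at the cost of a logarithm.

\begin{corollary}\label{cor:alg}
Let $f$ be a probability density satisfying (A), let $\varrho(h)\leq\frac12$, and let $0<p<1$. With probability at least $1-p$,
\[
\sup_{\R^d}|\widehat U_h-U|\leq C\left(\omega(\varrho(h))+\frac{\log(2h^{-d}/p)}{kh^d}\right)^{1/d},
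\]
where $C$ depends only on $d$, $r$ and $\Phi$. Under (H) and for large $k$, the choice $h=(k^{-1}\log k)^{1/(d+1)}$ gives an error at most $C_f(k^{-1}\log k)^{1/(d(d+1))}$ with probability at least $1-1/k$.
\end{corollary}
\begin{proof}
The mean $f_h$ of $\widehat f_h$ consists of cell averages, so it is admissible. Let $U_h$ be the corresponding solution of (S), and put $\kappa=\log(2h^{-d}/p)$. At most $h^{-d}$ cells have positive probability. By Bernstein's inequality and a union bound, with probability at least $1-p$ every cell count $N$ and its mean $m$ satisfy $|N-m|\leq\sqrt{2m\kappa}+\frac23\kappa$. Treating $m\geq\kappa$ and $m<\kappa$ separately, we get $|\sqrt N-\sqrt m|\leq3\sqrt\kappa$, and so $|N^{1/d}-m^{1/d}|\leq(9\kappa)^{1/d}$. Hence
\[
\big|\widehat f_h^{\,1/d}-f_h^{1/d}\big|\leq\lambda:=\left(\frac{9\kappa}{kh^d}\right)^{1/d}.
\]
Apply Lemma~\ref{lem:comp} to the pairs $(\widehat U_h,U_h+\lambda\Sigma)$ and $(U_h,\widehat U_h+\lambda\Sigma)$. This gives $|\widehat U_h-U_h|\leq2d\lambda$ on $[0,2]^d$. Almost surely $\widehat U_h$ satisfies \eqref{eq:flat}, so the same bound holds everywhere. Theorem~\ref{thm:main} completes the proof.
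\end{proof}

\subsection{Discussion}

Three limitations should be noted. First, for general $f$ satisfying (A), Theorem~\ref{thm:main} concerns the viscosity solution \eqref{eq:U}. We do not extend the uniqueness theorem or the random limit of~\cite{CEH14} to this class. Second, the examples in Theorem~\ref{thm:opt} depend on $h$ or $Z$, so the optimality is a worst-case statement, and a particular $f$ may have a smaller error. Third, we do not claim that the rate in Corollary~\ref{cor:alg} is optimal in $k$.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:smax}]
Evaluating at $x$, put
\[
\mu_i=\frac{hD_i^-M}\tau>0,\qquad\mu=\max_i\mu_i,\qquad z_j=\Big(1+\frac{u^j-M}\tau\Big)_+,\qquad r_{ji}=\frac{D_i^-u^j}{D_i^-M}.
\]
Thus $\theta=C_*\mu^2$, and $u^j$ is active exactly when $z_j>0$. Let $y_{ji}=1-\min(r_{ji},d+1)\in[-d,1)$. Equation \eqref{eq:smax} at $x$ and at $x-he_i$ gives
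\[
\sum_{j=1}^2z_j^3=1\leq\sum_{j=1}^2(z_j+\mu_iy_{ji})_+^3\qquad\text{for each }i.
\]
For $z\geq0$ and $y\in\R$ we have $(z+y)_+^3\leq z^3+3z^2y+3zy^2+|y|^3$. We insert this, cancel $\sum_jz_j^3$, divide by $\mu_i$ and sum over $i$. The result is
\begin{equation}\tag{$*$}\label{eq:app}
0\leq\sum_{j=1}^2\Big(3z_j^2\sum_iy_{ji}+3z_j\mu\sum_iy_{ji}^2\Big)+2d^4\mu^2.
\end{equation}

Suppose that the conclusion fails. Then $\prod_ir_{ji}>1+\theta$ for each active $j$. We claim that for such $j$,
\[
\sum_iy_{ji}\leq-\frac\theta2-c\sum_iy_{ji}^2,\qquad\text{where }c=\frac1{2(d+1)^3}.
\]
If some $r_{ji}\geq d+1$, the left side is at most $-d+(d-1)=-1$, while the right side is at least $-1$. Otherwise $r_{ji}=1-y_{ji}$ for all $i$. Taylor's formula gives $\log(1-y)\leq-y-cy^2$ on $[-d,1)$, and so
\[
\frac\theta2\leq\log(1+\theta)<\sum_i\log(1-y_{ji})\leq-\sum_iy_{ji}-c\sum_iy_{ji}^2.
\]
This proves the claim.

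Inactive $j$ contribute nothing to the sum in \eqref{eq:app}. We also have $z_j\mu-cz_j^2\leq\mu^2/(4c)$, $\sum_iy_{ji}^2\leq d^3$ and $\sum_jz_j^2\geq\sum_jz_j^3=1$. Hence \eqref{eq:app} implies
\[
\frac32\,C_*\mu^2=\frac32\,\theta\leq\Big(\frac{3d^3}{2c}+2d^4\Big)\mu^2.
\]
Since $\mu>0$, this is false for $C_*=d^3/c+2d^4$.
\end{proof}

\end{document}
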